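\documentclass[10pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\PN}{\hat{\mathbb P}^N}
\newcommand{\cR}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\newcommand{\opp}{\mathrm{opp}}
\newcommand{\odd}{\mathrm{odd}}

\begin{document}

\title[The limit theorem for the probabilistic fairness test]{An Elementary Proof of the Limit Theorem for the Probabilistic Fairness Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A classifier can be audited by asking how far the test data must be moved before the classifier looks fair. Taskesen, Blanchet, Kuhn and Nguyen measured this movement with the Wasserstein distance. They proved that, for a logistic classifier satisfying probabilistic equal opportunity, the rescaled squared distance converges in law to a multiple of a chi-square variable. Their proof relies on strong duality and on the asymptotic theory of Wasserstein profile functions. We give a short proof that needs neither. Taylor's formula, the Cauchy--Schwarz inequality and the intermediate value theorem show that the distance is a rescaled difference of two sample means, up to an explicit quadratic error. The ordinary central limit theorem does the rest. The proof covers every norm and every feature distribution. It also gives the limit for probabilistic equalized odds in closed form.
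\end{abstract}
\maketitle

\section{Introduction}

When a classifier is used to screen applicants or assess defendants, an auditor may want to know whether it scores two demographic groups alike. The auditor sees only a finite sample, in which some disparity appears by chance even if the classifier is fair. To decide whether the disparity is significant, one needs a statistic whose behavior under fairness is known.

Taskesen, Blanchet, Kuhn and Nguyen~\cite{TBKN} proposed the squared Wasserstein distance from the empirical distribution to the set of distributions under which the classifier is fair. Their main theorem states that, under probabilistic equal opportunity, the sample size times this statistic converges in law to $\theta\chi_1^2$ for an explicit constant $\theta$. The statistic is the value of an optimization problem over measures, and their proof proceeds through an asymptotic analysis of the dual, a random saddle point problem with non-convex inner problems.

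We show that the optimization problem need not be dualized or solved. Fairness asks that a single number, the gap $D$ between two group means, be zero. Moving the data a distance $\rho$ changes the gap by at most $\rho\sqrt T+O(\rho^2)$, where $T$ is the mean squared norm of a gradient, and moving along that gradient achieves this rate. A continuous function that changes sign has a zero, so the distance to fairness is $|D|/\sqrt T+O(D^2)$.

\medskip
\noindent\textbf{Contributions.}
\begin{enumerate}
\item We turn this observation into a deterministic finite-sample inequality (Proposition~\ref{prop:key}) and deduce the main theorem of~\cite{TBKN} under its original assumptions (Theorem~\ref{thm:opp}). The only limit theorems used are the law of large numbers, the central limit theorem and Slutsky's lemma.
\item We obtain the limit for probabilistic equalized odds from the same inequality (Theorem~\ref{thm:odd}). In~\cite{TBKN} this limit is left as the value of a random optimization problem. It is a weighted sum of two independent chi-square variables.
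\end{enumerate}

Section~\ref{sec:framework} fixes the setting and discusses earlier proofs, and Section~\ref{sec:projection} defines the statistics. Sections~\ref{sec:opp} and~\ref{sec:odd} treat the two fairness criteria, and Section~\ref{sec:conclusion} describes the scope of the method. The Appendix contains complete proofs, which use no result from the cited papers.

\section{Testing Framework and Literature Review}
\label{sec:framework}

An observation $(X,A,Y)$ consists of a feature vector $X\in\R^d$, a sensitive attribute $A\in\{0,1\}$ and a label $Y\in\{0,1\}$. The classifier under audit is
\[
h(x)=\frac{1}{1+\exp(-\beta^\top x)},\qquad \beta\in\R^d\setminus\{0\}.
\]
The following criteria are smooth versions of those in~\cite{HPS}.

\begin{definition}[Probabilistic fairness \cite{Pleiss}]
For a distribution $\QQ$ of $(X,A,Y)$, the gap at label $y$ is
\[
D_y(\QQ)=\EE_\QQ[h(X)\mid A=1,Y=y]-\EE_\QQ[h(X)\mid A=0,Y=y].
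\]
The sets of distributions under which $h$ satisfies \emph{probabilistic equal opportunity} and \emph{probabilistic equalized odds} are, respectively,
\[
\mathcal F^\opp=\{\QQ: D_1(\QQ)=0\},\qquad
\mathcal F^\odd=\{\QQ: D_0(\QQ)=D_1(\QQ)=0\}.
\]
\end{definition}

We observe $N$ independent samples from a distribution $\PP$ and denote their empirical distribution by $\PN$. The null hypothesis is $\PP\in\mathcal F^\opp$ or $\PP\in\mathcal F^\odd$. Let $p_{ay}$ and $\hat p_{ay}$ be the probabilities of the cell $\{A=a,Y=y\}$ under $\PP$ and $\PN$. As in~\cite{TBKN}, we assume that every $p_{ay}$ is positive and consider samples for which every $\hat p_{ay}$ is positive. The latter holds almost surely for all large $N$, so it has no effect on limits in law. We make no assumption on the distribution of $X$.

\medskip
\noindent\textbf{Literature on the limit theorem.}
The asymptotic theory of Wasserstein projections onto moment constraints is due to Blanchet, Kang and Murthy~\cite{BKM}; see \cite[Section~3.1]{BMN} for an outline. Their limit theorem concerns a fixed moment function, whereas the fairness constraint depends on the sample through $\hat p_{ay}$. The proof in~\cite{TBKN} therefore adapts their argument, in four steps:
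\begin{enumerate}
\item[(i)] it verifies a Slater condition and invokes strong duality for moment problems;
\item[(ii)] it confines the rescaled multiplier and displacements to a compact set, by reference to the proof of \cite[Theorem~3]{BKM};
\item[(iii)] it passes to the limit in the dual problem by means of \cite[Lemma~4]{BKM};
\item[(iv)] it expands the empirical gap in the fluctuations of $\hat p_{ay}$.
\end{enumerate}
Here Proposition~\ref{prop:key} replaces (i)--(iii), and subtracting a constant from $h$ replaces~(iv).

Later work on these tests also starts from a dual problem. Si et al.~\cite{Si} treat thresholded classifiers. Lin et al.~\cite{Lin} derive higher-order expansions for Mahalanobis costs under additional regularity assumptions. Li, Park and Dao Duc~\cite{Li} treat regression, and for a linear predictor they find that the squared distance is exactly $D^2/T$. Proposition~\ref{prop:key} can be read as a nonlinear version of that identity.

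\medskip
\noindent\textbf{Literature on primal methods.}
Our estimate borrows a known device: bound the first-order term by H\"older's inequality, and attain the bound by moving along the gradient. Gao, Chen and Kleywegt~\cite{GCK} and Bartl et al.~\cite{BDOW} use it to expand worst-case expectations over small Wasserstein balls. Linearized projection problems appear in~\cite{SS} and in the work of Xu, Wood and Yang~\cite{XWY} on robust principal component analysis, where exact feasibility is restored by a contraction mapping. The smallness condition in Proposition~\ref{prop:key} is of Newton--Kantorovich type. Our contribution is to notice that, for the fairness constraints, this device and a sign change give the whole proof.

\section{Wasserstein Projection Framework}
\label{sec:projection}

Fix any norm $\|\cdot\|$ on $\R^d$, with dual norm $\|\cdot\|_*$. The ground metric of~\cite{TBKN} allows only the features to move:
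\[
c\big((x,a,y),(x',a',y')\big)=
\begin{cases}
\|x-x'\| & \text{if } (a,y)=(a',y'),\\
\infty & \text{otherwise.}
\end{cases}
\]

\begin{definition}[Projection statistics]
Let $W(\PN,\QQ)^2$ be the infimum of $\EE_\pi[c^2]$ over all couplings $\pi$ of $\PN$ and $\QQ$. The projection statistics are\footnote{Both are finite, since moving every feature vector to the origin gives a fair distribution. By the triangle inequality for $W$, both are continuous in the sampled feature vectors, and hence measurable.}
\[
\cR^\opp=\inf_{\QQ\in\mathcal F^\opp}W(\PN,\QQ)^2,\qquad
\cR^\odd=\inf_{\QQ\in\mathcal F^\odd}W(\PN,\QQ)^2.
\]
\end{definition}

\noindent\textbf{Notation.}
We write $\one_{ay}$ for the indicator of $\{A=a,Y=y\}$ and define the following functions of $(A,Y)$:
\[
\lambda_y=\frac{\one_{1y}}{p_{1y}}-\frac{\one_{0y}}{p_{0y}},\qquad
\hat\lambda_y=\frac{\one_{1y}}{\hat p_{1y}}-\frac{\one_{0y}}{\hat p_{0y}}.
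\]
For a fixed sample, a \emph{displacement} is a square-integrable random vector $\Delta\in\R^d$ defined jointly with $(X,A,Y)\sim\PN$. It need not be a function of $(X,A,Y)$, so the mass of a sample point may split. The symbol $\EE$ without a subscript refers to this joint law.

\begin{lemma}[Primal reformulation]\label{lem:primal}
For $y\in\{0,1\}$, let
\begin{equation}\label{eq:primal}
\cR_y=\inf\big\{\EE\|\Delta\|^2:\ \Delta\text{ is a displacement and }\EE[\hat\lambda_y h(X+\Delta)]=0\big\}.
\end{equation}
Then $\cR^\opp=\cR_1$ and $\cR^\odd=\cR_0+\cR_1$.
\end{lemma}

\section{The Test for Probabilistic Equal Opportunity}
\label{sec:opp}

This criterion involves only the label $y=1$. We keep $y$ general so that the same formulas serve in Section~\ref{sec:odd}.

\subsection{Wasserstein Projection}

The value $\cR_y$ is controlled by the empirical gap, the mean squared gradient and a bound on the curvature:
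\[
\hat D_y=\EE_{\PN}[\hat\lambda_y h(X)],\qquad
\hat T_y=\EE_{\PN}\|\hat\lambda_y\nabla h(X)\|_*^2,\qquad
\hat K_y=\frac{\|\beta\|_*^2}{8\min\{\hat p_{0y},\hat p_{1y}\}}.
\]
We have $\hat T_y>0$ because $\nabla h=h(1-h)\beta$ never vanishes.

\begin{proposition}[Distance to fairness]\label{prop:key}
For every sample with $4\hat K_y|\hat D_y|\le\hat T_y$,
\[
\Big|\sqrt{\hat T_y\cR_y}-|\hat D_y|\Big|\le\frac{4\hat K_y\hat D_y^2}{\hat T_y}.
\]
\end{proposition}

This inequality holds sample by sample and does not assume the null hypothesis. The dependence of the constraint on $\hat p_{ay}$ therefore needs no special treatment.

\subsection{Limiting Distribution}

To state the theorem with the constant given in~\cite{TBKN}, define
\[
Z_y=h(X)\,(p_{0y}\one_{1y}-p_{1y}\one_{0y})
+\one_{0y}\,\EE_\PP[\one_{1y}h(X)]-\one_{1y}\,\EE_\PP[\one_{0y}h(X)]
\]
and
\[
T_y=\EE_\PP\|\lambda_y\nabla h(X)\|_*^2,\qquad
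\theta_y=\frac{\operatorname{Var}_\PP(Z_y)}{T_y\,p_{0y}^2\,p_{1y}^2}.
\]
Since $\nabla h$ is bounded and nowhere zero, $0<T_y<\infty$. The degenerate case $\theta_y=0$ is allowed.

\begin{theorem}[Limit law for probabilistic equal opportunity {\cite[Section~4.2]{TBKN}}]\label{thm:opp}
If $\PP\in\mathcal F^\opp$, then
\[
N\cR^\opp\xrightarrow{\ d\ }\theta_1\chi_1^2\qquad\text{as }N\to\infty,
\]
where $\chi_1^2$ is the square of a standard normal variable.
\end{theorem}

The proof explains the constant. The quantity $\operatorname{Var}_\PP(Z_1)/(p_{01}p_{11})^2$ is the usual asymptotic variance of a difference of two group means, and the factor $1/T_1$ converts a squared gap into a transport cost.

\section{The Test for Probabilistic Equalized Odds}
\label{sec:odd}

The two constraints of equalized odds involve disjoint parts of the sample. Their costs add by Lemma~\ref{lem:primal}, and their fluctuations are asymptotically independent.

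\begin{theorem}[Limit law for probabilistic equalized odds]\label{thm:odd}
If $\PP\in\mathcal F^\odd$, then
\[
N\cR^\odd\xrightarrow{\ d\ }\theta_0\xi_0^2+\theta_1\xi_1^2\qquad\text{as }N\to\infty,
\]
where $\xi_0$ and $\xi_1$ are independent standard normal variables.
\end{theorem}

To compare this with \cite[Section~5.2]{TBKN}, put $H_y=\sqrt{\theta_yT_y}\,\xi_y$, which is centered Gaussian with variance $\operatorname{Var}_\PP(Z_y)/(p_{0y}p_{1y})^2$. Since $\lambda_0\lambda_1=0$, the expectation below equals $\gamma^2T_1+\zeta^2T_0$, and so
\[
\sup_{\gamma,\zeta\in\R}\Big\{\gamma H_1+\zeta H_0-\tfrac14\,\EE_\PP\|(\gamma\lambda_1+\zeta\lambda_0)\nabla h(X)\|_*^2\Big\}
=\frac{H_0^2}{T_0}+\frac{H_1^2}{T_1}=\theta_0\xi_0^2+\theta_1\xi_1^2.
\]
The left-hand side is the limit stated there, with one correction. The arXiv version prints the coefficient $+1$ in place of $-\tfrac14$, which would make the supremum infinite. Its proof for equal opportunity has the correct coefficient.

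\section{Concluding Remarks}
\label{sec:conclusion}

Both limit theorems of~\cite{TBKN} reduce to the central limit theorem for a difference of means. The logistic form of $h$ plays little part in this reduction. Suppose that $h:\R^d\to[0,1]$ is differentiable and that
\[
|h(x+\delta)-h(x)-\nabla h(x)^\top\delta|\le L\|\delta\|^2\qquad\text{for all }x,\delta\in\R^d.
\]
Then the proofs apply with $L$ in place of $\|\beta\|_*^2/8$, provided that $\hat T_y>0$ in Proposition~\ref{prop:key} and $0<T_y<\infty$ in the theorems.

The method has two limitations. First, it needs smoothness, so it does not cover the thresholded classifiers of~\cite{Si}. Second, the intermediate value theorem handles one scalar constraint at a time. This suffices for both criteria considered here, but it does not recover the general theory of~\cite{BKM}, in which several constraints may act on the same observations.

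\appendix
\section{Proofs}

\subsection{Proofs of Section~\ref{sec:projection}}

\begin{proof}[Proof of Lemma~\ref{lem:primal}]
A coupling with first marginal $\PN$ has finite cost exactly when it is the law of $\big((X,A,Y),(X+\Delta,A,Y)\big)$ for a displacement $\Delta$. Its cost is then $\EE\|\Delta\|^2$. Its second marginal $\QQ$ has cell probabilities $\hat p_{ay}$, so $D_y(\QQ)=\EE[\hat\lambda_yh(X+\Delta)]$. Minimizing jointly over $\QQ$ and the coupling gives $\cR^\opp=\cR_1$.

In the same way, $\cR^\odd$ is the infimum of $\sum_y\EE[\|\Delta\|^2\one_{\{Y=y\}}]$ subject to the constraints in~\eqref{eq:primal} for both labels. The summand and the constraint with index $y$ involve only the conditional law of $(X,A,\Delta)$ given $Y=y$, and the two conditional laws can be chosen separately. The problem thus splits in two. Part $y$ has value $\cR_y$, because in~\eqref{eq:primal} one may set $\Delta=0$ on $\{Y\ne y\}$.
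\end{proof}

\subsection{Proofs of Section~\ref{sec:opp}}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Within this proof we drop the hats and the index $y$. Replacing $\lambda$ by $-\lambda$ if necessary, assume $D\ge0$. Put $\varepsilon=4KD^2/T$, so that $\varepsilon\le D$ by hypothesis. Put $G=\lambda\nabla h(X)$, so that $\EE\|G\|_*^2=T$.

The sigmoid $s(t)=1/(1+e^{-t})$ satisfies $|s''|=|s(1-s)(1-2s)|\le\frac14$. By Taylor's formula, $|h(x+\delta)-h(x)-\nabla h(x)^\top\delta|\le\frac18\|\beta\|_*^2\|\delta\|^2$. Hence every displacement satisfies
\begin{equation}\label{eq:taylor}
\big|\,\EE[\lambda h(X+\Delta)]-D-\EE[G^\top\Delta]\,\big|\le K\,\EE\|\Delta\|^2.
\end{equation}

\emph{Upper bound.} By the definition of the dual norm, we can choose at each of the finitely many sample points a vector $V$ with $G^\top V=\|V\|^2=\|G\|_*^2$. The displacement $-tV$ has cost $Tt^2$ and leaves the gap $\varphi(t)=\EE[\lambda h(X-tV)]$, which is continuous in $t$. Let $\tau=(D+\varepsilon)/T$. Then $\tau\le2D/T$, so $KT\tau^2\le\varepsilon$, and \eqref{eq:taylor} gives
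\[
\varphi(\tau)\le D-T\tau+KT\tau^2\le0\le D=\varphi(0).
\]
Thus $\varphi$ vanishes somewhere in $[0,\tau]$, and $\cR\le T\tau^2$. It follows that
\[
\sqrt{T\cR}\le D+\varepsilon\qquad\text{and}\qquad K\cR\le\varepsilon.
\]

\emph{Lower bound.} Let $\Delta$ be feasible in~\eqref{eq:primal}, with cost $r$. By~\eqref{eq:taylor} and the Cauchy--Schwarz inequality,
\[
D\le\EE\big[\|G\|_*\|\Delta\|\big]+Kr\le\sqrt{Tr}+Kr.
\]
Taking the infimum over feasible $\Delta$ gives $D\le\sqrt{T\cR}+K\cR\le\sqrt{T\cR}+\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opp}]
Let $y$ be any label with $D_y(\PP)=0$, and let $\mu_y$ be the common value of the two conditional means, so that $\EE_\PP[\one_{ay}h(X)]=p_{ay}\mu_y$ for $a=0,1$. The variable $\psi_y=\lambda_y\,(h(X)-\mu_y)$ is bounded and centered. Substitution gives $Z_y=p_{0y}p_{1y}\psi_y$, so $\operatorname{Var}_\PP(\psi_y)=\theta_yT_y$. By the central limit theorem,
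\[
H_y^N:=\sqrt N\,\EE_{\PN}[\psi_y]\xrightarrow{\ d\ }\mathcal N(0,\theta_yT_y).
\]

Subtracting $\mu_y$ from $h$ does not change a difference of means. Therefore
\[
\sqrt N\hat D_y=\frac{S_1}{\hat p_{1y}}-\frac{S_0}{\hat p_{0y}},\qquad
H_y^N=\frac{S_1}{p_{1y}}-\frac{S_0}{p_{0y}},\qquad\text{where }
S_a=\sqrt N\,\EE_{\PN}\big[\one_{ay}(h(X)-\mu_y)\big].
\]
Each $S_a$ has mean zero and variance at most one, and $\hat p_{ay}\to p_{ay}>0$ almost surely. Hence $\sqrt N\hat D_y=H_y^N+o_\PP(1)$, and in particular $\hat D_y=O_\PP(N^{-1/2})$.

By the law of large numbers, $\hat K_y$ has a finite limit and $\hat T_y=\sum_a\hat p_{ay}^{-2}\,\EE_{\PN}[\one_{ay}\|\nabla h(X)\|_*^2]$ tends to $T_y>0$. So Proposition~\ref{prop:key} applies with probability tending to one, with an error that is $O_\PP(N^{-1})$. It yields $(N\hat T_y\cR_y)^{1/2}=|H_y^N|+o_\PP(1)$, and thus
\begin{equation}\label{eq:expansion}
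N\cR_y=\frac{(H_y^N)^2}{T_y}+o_\PP(1)\xrightarrow{\ d\ }\theta_y\chi_1^2.
\end{equation}
By Lemma~\ref{lem:primal}, the theorem is the case $y=1$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:odd}}

\begin{proof}[Proof of Theorem~\ref{thm:odd}]
Now \eqref{eq:expansion} holds for both labels, and Lemma~\ref{lem:primal} gives
\[
N\cR^\odd=\frac{(H_0^N)^2}{T_0}+\frac{(H_1^N)^2}{T_1}+o_\PP(1).
\]
The variables $\psi_0$ and $\psi_1$ are centered and $\psi_0\psi_1=0$, so they are uncorrelated. By the bivariate central limit theorem, $(H_0^N,H_1^N)$ converges in law to $(\sqrt{\theta_0T_0}\,\xi_0,\sqrt{\theta_1T_1}\,\xi_1)$ with $\xi_0,\xi_1$ independent standard normal variables. The claim follows.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BDOW} D.~Bartl, S.~Drapeau, J.~Ob{\l}\'oj, and J.~Wiesel, \emph{Sensitivity analysis of Wasserstein distributionally robust optimization problems}, arXiv:2006.12022 (2020).

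\bibitem{BKM} J.~Blanchet, Y.~Kang, and K.~Murthy, \emph{Robust Wasserstein profile inference and applications to machine learning}, Journal of Applied Probability, 56 (2019), pp.~830--857. arXiv:1610.05627.

\bibitem{BMN} J.~Blanchet, K.~Murthy, and V.~A. Nguyen, \emph{Statistical analysis of Wasserstein distributionally robust estimators}, arXiv:2108.02120 (2021).

\bibitem{GCK} R.~Gao, X.~Chen, and A.~J. Kleywegt, \emph{Wasserstein distributionally robust optimization and variation regularization}, arXiv:1712.06050 (2017).

\bibitem{HPS} M.~Hardt, E.~Price, and N.~Srebro, \emph{Equality of opportunity in supervised learning}, in Advances in Neural Information Processing Systems 29, 2016.

\bibitem{Li} W.~Li, Y.~P. Park, and K.~Dao Duc, \emph{Wasserstein projection distance for fairness testing of regression models}, arXiv:2510.04114 (2025).

\bibitem{Lin} S.~Lin, J.~Blanchet, P.~Glynn, and V.~A. Nguyen, \emph{Wasserstein projection tests: Higher-order asymptotics and connections to empirical likelihood}, arXiv:2408.11753 (2024).

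\bibitem{Pleiss} G.~Pleiss, M.~Raghavan, F.~Wu, J.~Kleinberg, and K.~Q. Weinberger, \emph{On fairness and calibration}, in Advances in Neural Information Processing Systems 30, 2017.

\bibitem{SS} S.~Schennach and V.~Starck, \emph{Optimally-transported generalized method of moments}, arXiv:2511.05712 (2025).

\bibitem{Si} N.~Si, K.~Murthy, J.~Blanchet, and V.~A. Nguyen, \emph{Testing group fairness via optimal transport projections}, in International Conference on Machine Learning, 2021. arXiv:2106.01070.

\bibitem{TBKN} B.~Taskesen, J.~Blanchet, D.~Kuhn, and V.~A. Nguyen, \emph{A statistical test for probabilistic fairness}, arXiv:2012.04800 (2020).

\bibitem{XWY} C.~Xu, A.~T.~A. Wood, and Y.~Yang, \emph{Distributionally robust PCA with data-adaptive Wasserstein geometry}, arXiv:2606.10463 (2026).

\end{thebibliography}

\end{document}
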